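# LIMITS OF WINDOWED SPIKE TRAIN DECODING: POLYNOMIAL CONDITIONING FOR ONE NEURON, UNDECIDABLE STABILITY FOR TWO

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convolve-then-threshold spike code is decoded by solving a Gram system, or online by orthogonalizing each spike against a window of its predecessors. Chattopadhyay and Banerjee bounded the condition number of this system exponentially, and proved that windowing converges if every spike stays away from the span of the others. This paper determines how far those results can be improved for fixed, compactly supported kernels, in the worst case over spike trains that respect a refractory gap. For one neuron, the condition number of $N$ spikes has exact order $N^{2r}$ for an integer $r$. A window of $w$ spikes then has error $O(w^{-1/2})$ per update, without any independence assumption. For two neurons both improvements fail, on a train produced by the encoder itself. Moreover, it is undecidable whether two piecewise linear kernels with rational data satisfy the independence assumption uniformly. Among the pairs that do, no computable function of the description length bounds the condition number, or the window needed for a certain fixed accuracy.

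**Index Terms:** spike, refractory period, condition number, windowed reconstruction, undecidability.

## I. INTRODUCTION

A sensory neuron reports a continuous stimulus through the times at which it fires, and it falls silent for a short period after each spike. Chattopadhyay and Banerjee [1] built a signal code on these two facts. Each neuron filters the input with its own kernel and fires when the result meets a threshold. A spike thus measures the input against a shifted kernel, and the decoder projects onto the span of these shifted kernels.

Two theorems of [1] govern the stability of this decoder. The Condition Number Theorem assumes that each spike stays away from the span of the earlier ones, and finds exponential growth in the worst case. Its extremal vectors are chosen freely, so it leaves open whether shifts of fixed kernels can behave as badly. The Windowing Theorem assumes that each spike stays away from the span of all the others, and finds that a bounded window suffices. This stronger assumption is supported informally in [1], by refractoriness and by the differing frequency content of the kernels. One would like to remove it, or at least to test it and to bound the window from the kernels. We show that it can be removed for one neuron, while for two neurons neither a general test nor a general computable bound exists.

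**Related Work and Contribution:** For one kernel shifted along a lattice, the Gram matrix is Toeplitz. Polynomial condition numbers [2] and finite-window prediction errors [3] are classical in that case. Spike times need not lie on a lattice. Stability of irregular shifts was studied by Ulanovskii and Zlotnikov [4], and our Lemma 1 is a version of the standard criterion in their Theorem 1.6 and Lemma 3.1. That criterion separates bounded from unbounded condition numbers but gives no growth rate.

Undecidability is known for boundedness of matrix products [5] and for stationarity of signed ReLU Hawkes processes [6]. Networks of spiking neurons can simulate Turing machines [7]. The neurons of [1], however, are uncoupled, and here there are only two of them. We borrow the infinite Post correspondence problem [8], [9] and the device of storing two words in a $3\times3$ matrix [10], [11]. The new step is to make the linear relations between shifts of two kernels carry this computation, with refractoriness as the only nonlinear constraint.

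The contributions are as follows.

1) Section IV finds the exact growth order of the worst condition number for every single kernel. It also proves windowing for one neuron without either assumption of [1].

2) Section V gives two explicit kernels and an input for which the condition number grows exponentially and windowing fails.

3) Section VI contains the main result. Stability of two neurons is undecidable, and the window required by a stable pair has no computable bound.

## II. CODING

We use the encoder of [1], with time and amplitude normalized.

1) Inputs satisfy $|X|\le1$.

2) There are $m$ real kernels $\Phi^j\in C[0,\tau]$ of unit $L^2$ norm, extended by zero.

3) Neuron $j$ fires when its *drive* $(X*\Phi^j)(t)$ reaches
$$T^j(t)=C+M\sum_{t_p\in[t-2,t)}\Big(1-\frac{t-t_p}{2}\Big),\qquad C>0,\quad M>2\sqrt\tau, \tag{1}$$
where $t_p$ runs over its own earlier spikes.

The drive is at most $\sqrt\tau$, so a neuron is silent for one time unit after it fires. Call a spike train *admissible* if spikes of the same neuron are at least $1$ apart. Every train produced by the encoder is admissible.

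It is convenient to allow inputs that start at a finite time and continue forever. By causality, the first $N$ spikes of such an input are also the first $N$ spikes of an input of finite duration.

**Notation:**

- $\phi_i(t)=\Phi^{j_i}(t_i-t)$ is the $i$th spike in order of time, with ties broken arbitrarily.
- $P=(\langle\phi_i,\phi_k\rangle)$ is the Gram matrix of a finite train.
- $\lambda_N$ is the infimum of the least eigenvalue of $P$, and $\kappa_N$ the supremum of its condition number, over admissible trains of at most $N$ spikes.
- A set is *separated* if its points are at least $1$ apart. For a discrete measure, $\mu(x)$ is the mass at $x$.
- Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on the kernels, but not on the train, $N$ or $w$.

At most $m(\tau+1)$ spikes overlap any instant. Hence the largest eigenvalue of $P$ lies in $[1,m(\tau+1)]$, and $\kappa_N\asymp1/\lambda_N$.

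## III. DECODING

Let $\phi_n^\perp$ be the component of $\phi_n$ orthogonal to all earlier spikes. Let $\phi_{n,w}^\perp$ be its component orthogonal to the preceding $w$ spikes. On receiving $\phi_n$, the optimal decoder adds the projection of $X$ on $\phi_n^\perp$, and the windowed decoder adds the projection on $\phi_{n,w}^\perp$. Define the *windowing error*
$$\mathcal E(w)=\sup\|\phi_{n,w}^\perp-\phi_n^\perp\|,$$
where the supremum is over finite admissible trains and all $n$. Pythagoras' theorem gives
$$\|f-\phi_n^\perp\|^2=\|f\|^2-\|\phi_n^\perp\|^2\quad\text{for } f\in\phi_n+\operatorname{span}(\phi_1,\dots,\phi_{n-1}). \tag{2}$$
So among such $f$ that use only the window, $\phi_{n,w}^\perp$ is the closest to $\phi_n^\perp$.

The two assumptions of [1] involve a constant $\beta<1$.

**Assumption 1.** The projection of each spike on the span of the earlier spikes has norm at most $\beta$.

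**Assumption 2.** The projection of each spike on the span of all other spikes has norm at most $\beta$.

For a fixed train, the two updates differ in operator norm by $\|\phi_{n,w}^\perp-\phi_n^\perp\|/\|\phi_{n,w}^\perp\|$. Under Assumption 1, $\mathcal E(w)$ is therefore the worst such difference, up to a factor $\sqrt{1-\beta^2}$.

A *null combination* is an identity $\sum c_i\phi_i=0$ almost everywhere, with bounded coefficients not all zero, on an admissible train that may be infinite in either direction.

**Lemma 1.** *The following are equivalent, also for vector-valued kernels:*

*(a) $\sup_N\kappa_N<\infty$;*

*(b) Assumption 2 holds with a single $\beta<1$ on all finite admissible trains;*

*(c) there is no null combination.*

*When they hold, $\mathcal E(w)$ tends to zero geometrically.*

**Proof:** See Appendix A. $\Box$

We call such an ensemble *stable*. The lemma confirms the informal argument of [1] for gammatone kernels. The proof compares singularities, in the spirit of [4, Proposition 1.7].

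**Corollary 1.** *Let $\Phi^j$ be the restriction to $[0,\tau]$ of $\Gamma_j(s)=a_js^{n_j-1}e^{-2\pi b_js}\cos(2\pi f_js+\varphi_j)$, with integers $n_j\ge2$ and distinct $f_j>0$. This ensemble is stable.*

**Proof:** Take a null combination and a time $t_0$. Let $c_j$ and $c_j'$ be the coefficients of neuron $j$ at times $t_0$ and $t_0+\tau$, or zero if it does not fire then. Just left of $t_0$ and just right of $t_0$, the combination agrees with two exponential polynomials. Both vanish identically, so their difference gives
$$\sum_j\big[c_j\Gamma_j(s)-c_j'\Gamma_j(s+\tau)\big]\equiv0.$$
The exponents are distinct. Hence $c_js^{n_j-1}$ equals $c_j'(s+\tau)^{n_j-1}$ times a nonzero constant, which forces $c_j=c_j'=0$. Since $t_0$ was arbitrary, all coefficients vanish, a contradiction. $\Box$

## IV. CONDITIONING AND WINDOWING FOR ONE NEURON

Let $m=1$. Define $r=r(\Phi)$ as the supremum of the integers $k\ge0$ for which some nonzero measure $\mu$, with separated support and bounded masses, satisfies
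$$(s^l\Phi)*\mu=0\qquad(0\le l<k). \tag{3}$$

**Theorem 1 (Single Neuron Condition Number Theorem).** *For every kernel, $r<\tau$ and $\kappa_N\asymp N^{2r}$. Every integer in $[0,\tau)$ is the value of $r$ for some kernel.*

**Proof:** A slow taper of a solution of (3) gives the lower bound on $\kappa_N$. The upper bound applies Lemma 1 to the vector kernel $(\Phi,s\Phi,\dots,s^r\Phi)$. Details are in Appendix B. $\Box$

**Theorem 2 (Single Neuron Windowing Theorem).** *For every kernel, Assumption 1 holds with a single $\beta<1$ on all admissible trains, and $\mathcal E(w)=O(w^{-1/2})$. For $\Phi(t)=\sin\pi t$ on $[0,2]$, one has $\mathcal E(w)\ge(2w+2)^{-1/2}$.*

**Import and Proof Idea:** The sine kernel is the example used in [1] to motivate Assumption 2. The theorem shows that it only slows convergence, and that no single kernel has a worse order. The proof replaces $\Phi$ by its minimum-phase version, which has the same Gram matrices. For that version, exponential damping of the coefficients increases the norm very little, whatever the spike times. See Appendix C.

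## V. EXPONENTIAL ILL-CONDITIONING WITH TWO NEURONS

**Theorem 3 (Two Neuron Theorem).** *There are two piecewise linear kernels on $[0,5]$ for which Assumption 1 holds on all admissible trains with $\beta^2=8/9$. With $C=3/16$, there is an input whose first $N$ spikes have condition number at least $2^{N-2}$ for every $N$. On the same train, $\sup_n\|\phi_{n,w}^\perp-\phi_n^\perp\|\ge1/3$ for every $w$.*

The proof uses two lemmas, which also serve Section VI.

Let $g$ be the triangular pulse centered at $0$ with height $H\ge4$ and half-width $\epsilon=3/(2H^2)<0.1$. It has unit norm. Put $g_p=g(\cdot-p)$. Let $\Lambda$ be a lattice with spacing greater than $4\epsilon$. Let $\nu$ be a nonzero measure on a finite set $E\subset\Lambda$, and let $\|\nu\|$ be the Euclidean norm of its masses. The *pulse ensemble* of $\nu$ is
$$\Phi^1(t)=\frac{(g*\nu)(\max E+1-t)}{\|\nu\|},\qquad \Phi^2(t)=g(\tfrac12-t),\qquad \tau=\operatorname{diam}E+2. \tag{4}$$
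We label spikes by *position*. The spike of neuron 1 at position $x$ is $\|\nu\|^{-1}\sum_e\nu(e)g_{x+e}$, fired at time $x+\max E+1$. The spike of neuron 2 at position $p$ is $g_p$, fired at time $p+\frac12$.

**Lemma 2.** *(a) Suppose the two largest points of $E$ are between $0.4$ and $0.6$ apart and have masses of modulus at least $\omega>0$. Then Assumption 1 holds on all admissible trains with $1-\beta^2=\omega^2/\|\nu\|^2$.*

*(b) Suppose $\sum_e\nu(e)=\|\nu\|$. Let $S\subset\Lambda$ be bounded below with gaps greater than $2$, and put $Y=S+E$. Suppose $Y$ splits into groups of diameter at most $0.6$ that are more than $2$ apart, and that*
$$Z(x):=\sum_{e:\,x+e\in Y}\nu(e)\le\tfrac23\|\nu\|\qquad(x\in\Lambda\setminus S).$$
*Take $C=3/(4H)$ and the click input $X=H^{-1}\sum_{p\in Y}g_p$. Up to one common shift, neuron 1 fires exactly at the positions $S$, and neuron 2 exactly at the first point of each group.*

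**Proof:** (a) A spike of neuron 2 has support disjoint from all earlier spikes. Consider the last two pulses of a spike of neuron 1. Earlier spikes of neuron 1 end before these pulses begin. One spike of neuron 2 cannot meet both pulses, since $4\epsilon<0.4$. Two such spikes cannot meet one each, since $0.6+4\epsilon<1$. So one of the two pulses is orthogonal to all earlier spikes. Its inner product with the new spike has modulus at least $\omega/\|\nu\|$.

(b) As functions of position, both drives are sums of disjoint copies of $H^{-1}g*g$ centered on $\Lambda$. The multipliers are $Z(x)/\|\nu\|$ for neuron 1 and the indicator of $Y$ for neuron 2. Since $0\le g*g\le1$, a copy with multiplier at most $2/3$ never reaches $C$. All copies with multiplier $1$ first reach $C$ at the same offset from their centers. The unit of silence after a spike covers the rest of that copy or group. The threshold is back at $C$ before the next crossing. $\Box$

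**Lemma 3.** *Let $\phi_1,\phi_2,\dots$ satisfy Assumption 1. Suppose that for some $i$ and $\rho>1$,*
$$d_N^2:=\operatorname{dist}\big(\phi_i,\operatorname{span}(\phi_{i+1},\dots,\phi_N)\big)^2=O(\rho^{-N}).$$
*Then for $N\ge i$ the first $N$ spikes have condition number at least $d_N^{-2}$. For every $w$,*
$$\sup_n\|\phi_{n,w}^\perp-\phi_n^\perp\|^2\ge(1-\beta^2)(\rho-1).$$

**Proof:** The least eigenvalue is at most $d_N^2$ and the largest is at least $1$.

Let $h_{n,k}$ be the distance from $\phi_n$ to $\operatorname{span}(\phi_k,\dots,\phi_{n-1})$. Writing $d_N^2$ as a ratio of Gram determinants gives
$$d_N^2=\prod_{n=i+1}^N h_{n,i}^2/h_{n,i+1}^2.$$
Hence $\limsup_n h_{n,i+1}^2/h_{n,i}^2\ge\rho$. For $n>i+w$ we have $\|\phi_{n,w}^\perp\|\ge h_{n,i+1}$ and $\|\phi_n^\perp\|\le h_{n,i}$. Now use (2) and $\|\phi_n^\perp\|^2\ge1-\beta^2$. $\Box$

**Proof of Theorem 3:** Take $H=4$, $\Lambda=\frac12\mathbb Z$, $S=\{0,3,6,\dots\}$ and
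$$\nu=2\delta_0+2\delta_{5/2}-\delta_3.$$
Then $\sum\nu(e)=\|\nu\|=3$, and Lemma 2(a) gives $\beta^2=8/9$. The groups of $Y$ are $\{0\}$ and $\{3k-\frac12,3k\}$ for $k\ge1$. Both positive masses contribute to $Z(x)$ only if $x\in S$, so Lemma 2(b) applies.

Up to a shift, the first spike is $g_0$. It is followed, for $k=0,1,\dots$, by
$$g_{3k+5/2}\quad\text{and}\quad\tfrac13(2g_{3k}+2g_{3k+5/2}-g_{3k+3}).$$
The span of this pair contains $g_{3k}-\frac12g_{3k+3}$. By telescoping, the span of the first $n$ pairs contains $g_0-2^{-n}g_{3n}$. Thus Lemma 3 applies with $i=1$, $d_N^2\le2^{2-N}$ and $\rho=2$. $\Box$

## VI. UNDECIDABILITY OF STABILITY AND THE SIZE OF THE WINDOW

An instance of the *infinite Post correspondence problem* consists here of nine pairs $(u_i,v_i)$ of words over $\{1,2\}$. A *solution* is an infinite sequence $i_1,i_2,\dots$ such that, for every $n$, one of $u_{i_1}\cdots u_{i_n}$ and $v_{i_1}\cdots v_{i_n}$ is a prefix of the other. It is undecidable whether a solution exists [9]. An instance with an empty word is trivially solvable, so we take all words nonempty. A solution then makes the two infinite concatenations equal.

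**Theorem 4 (Undecidability Theorem).** *There are absolute constants $\tau$, $C$, $\beta<1$, $\rho>1$ and $\eta_0>0$, and an algorithm that turns each instance into two piecewise linear unit-norm kernels on $[0,\tau]$ with rational breakpoints and values, such that:*

*(a) Assumption 1 holds with this $\beta$ on all admissible trains.*

*(b) If the instance has no solution, the ensemble is stable.*

*(c) If it has a solution, there is a click input whose first $N$ spikes have condition number $\gtrsim\rho^N$. On the same train, $\sup_n\|\phi_{n,w}^\perp-\phi_n^\perp\|>\eta_0$ for every $w$.*

*In particular, stability of two such kernels is undecidable.*

**Import and Proof Idea:** The kernel length, the breakpoints, the threshold parameters and the second kernel are all fixed. Only the pulse heights of the first kernel depend on the instance. Part (b) covers all admissible trains and part (c) uses the actual encoder. The problem therefore stays undecidable if only trains produced by inputs are counted.

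Lemma 4 expresses the instance as a switched linear system. Lemma 5 stores that system in one scalar sequence, which will hold the coefficients of neuron 1. In a null combination, neuron 2 must cancel every pulse left over by neuron 1, and it cannot cancel two nearby pulses. Placing a linear form next to a nonzero pulse thus forces the form to vanish. The difficulty is that spikes at arbitrary real times might cancel in unintended ways. Lemma 6 shows that such cancellations cannot evade the intended constraints.

### A. A switched system

For a finite or infinite word $u$ with letters $u^{(k)}$, put $[u]=\sum_{k\ge1}u^{(k)}4^{-k}\in[0,\frac23]$. This map is injective on infinite words over $\{1,2\}$. Define injective linear maps
$$A_0(a,x)=(a,x,x),$$
$$A_i(a,x,x')=\tfrac12\big(a,\;4^{|u_i|}(x-[u_i]a),\;4^{|v_i|}(x'-[v_i]a)\big)\qquad(1\le i\le9).$$
They have left inverses $A_0'(a,x,x')=(a,x)$ and $A_i'=A_i^{-1}$, with rational entries of modulus at most $2$.

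Split $V\in\mathbb R^{29}$ into blocks $V_0\in\mathbb R^2$ and $V_1,\dots,V_9\in\mathbb R^3$. A *trajectory* is a sequence $(V(n))_{n\in\mathbb Z}$ with at most one nonzero block at each $n$, satisfying
$$\sum_{i=1}^9V_i(n+1)=\sum_{i=0}^9A_iV_i(n). \tag{5}$$

**Lemma 4.** *A nonzero bounded trajectory exists if and only if the instance has a solution. In that case there is a nonzero trajectory that vanishes for $n<0$ and is $O(2^{-n})$.*

**Proof:** By injectivity, a nonzero state is followed by a nonzero state in one of the blocks $1,\dots,9$.

Suppose a bounded trajectory never vanishes. Then it uses only these nine blocks. Its coordinate $a$ halves at each step, so boundedness in the past gives $a=0$. Then $|x|$ and $|x'|$ at least double at each step, so they vanish too, a contradiction.

A nonzero bounded trajectory therefore has a first nonzero state, say at $n=0$. By (5) this state is $V_0(0)=(a,x)$. Let $i_1,i_2,\dots$ be the later blocks, and put $U_n=u_{i_1}\cdots u_{i_n}$ and $U_n'=v_{i_1}\cdots v_{i_n}$. The nonzero block at time $n+1$ is
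$$2^{-n}\big(a,\;4^{|U_n|}(x-a[U_n]),\;4^{|U_n'|}(x-a[U_n'])\big). \tag{6}$$
Both words have length at least $n$, so boundedness forces $x=a[U_\infty]=a[U'_\infty]$. Hence $a\ne0$ and $U_\infty=U'_\infty$.

Conversely, given a solution, take $a=1$ and $x=[U_\infty]$. All entries of (6) then lie in $[0,2^{-n}]$. $\Box$

### B. Reduction to one sequence

A *rule* is a nonzero finitely supported map $B:\mathbb Z\to\mathbb Q$. A sequence $y:\mathbb Z\to\mathbb R$ *obeys* $B$ if
$$y(t)\ne0\ \Longrightarrow\ \sum_kB(k)\,y(t+k)=0.$$
Put $L=2^{60}$ and $D=2L$.

**Lemma 5.** *From an instance one can compute a list of rules supported in $[-D,D]$, whose length $J$ is an absolute constant, with these properties.*

*(a) If a nonzero bounded sequence obeys all the rules, the instance has a solution.*

*(b) If the instance has a solution, the rules are obeyed by a nonzero sequence that vanishes for $t<0$ and is $O(2^{-t/L})$.*

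*(c) One rule $B^0$ is supported in $[0,D]$, has $B^0(0)=1$, and has $\|B^0\|_1\le4000$.*

**Proof:** Use *cells* $p=1,\dots,58$ to index two copies of the coordinates of $V$. The differences $2^q-2^p$ with $p\ne q$ are distinct and nonzero modulo $L$. Given $y$ and a base point $b\in\mathbb Z$, write $y_p(n)=y(b+nL+2^p)$.

Consider a linear expression in the entries $y_q(n+k)$ with $q\ne p$ and $|k|\le1$. To *anchor it at $p$* means to replace each $y_q(n+k)$ by $y(t+kL+2^q-2^p)$. The rules are the following.

- **R1.** For $p,q$ in different blocks of the same copy: $y_q(n)$, anchored at $p$.
- **R2.** For each $p$: the six scalar equations (5) of the *other* copy, for the steps $n-1\to n$ and $n\to n+1$, each anchored at $p$.
- **R3.** If $p$ indexes a coordinate of block $i$, let $\ell_p$ be that coordinate of $A_i'\sum_{j\ge1}V_j(n+1)$, read from the other copy and anchored at $p$. The single rule $B^0$ is $y(t)-\sum_p\ell_p$.

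Property (c) holds because $1+58\cdot27\cdot2\le4000$.

For (b), write the trajectory of Lemma 4 into both copies with $b=0$, and set $y=0$ elsewhere. Suppose $t=nL+2^p$ and $y(t)\ne0$. Since the differences are distinct modulo $L$, expressions anchored at other cells read only zeros. The rules R1 and R2 anchored at $p$ hold because $V$ is a trajectory. The block containing $p$ is the nonzero one, so (5) gives $\ell_p=y(t)$, which is R3.

For (a), take $t$ with $y(t)\ne0$. By R3 there are $p,q$ in opposite copies with $y(t+L+2^q-2^p)\ne0$. Use the base point $b=t-2^p$, and let $V$ and $V'$ be the copies containing $p$ and $q$. Then $V(0)\ne0$ and $V'(1)\ne0$.

By R1 each copy has at most one nonzero block at each time. By R2, whenever one copy is nonzero at $n$, the other satisfies (5) for both steps adjacent to $n$. Hence $V(1)\ne0$, and by induction both copies are nonzero for all $n\ge1$.

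If neither copy ever vanishes, $V$ is a trajectory. Otherwise let $n_0$ be the last time at which one of them vanishes. That copy, replaced by zero before $n_0$, is a trajectory. In both cases Lemma 4 gives a solution. $\Box$

### C. Reduction to two kernels

Put $K=24D+13$. Fix an integer $R>\max\{5120K^3,(2K+1)J\}$, and put $Q=3R$. Assign a rule $B_a$ to each *slot* $a=1,\dots,R$, so that every rule occupies at least $2K+1$ slots and $B_R=B^0$.

With $\theta_i=10^{-i-1}$, define
$$e_a=3a+\theta_a,\qquad f_a=3a+\tfrac12+\theta_{R+a},$$
except that $DQ$ is added to both $e_R$ and $f_R$. Call the points $e_a$ *guards*. Let $E$ consist of the guards and the points $f_a-kQ$ with $|k|\le D$, where only $k\ge0$ is used for $a=R$. Its two largest points are $e_R$ and $f_R$. Set
$$\nu(f_a-kQ)=\frac{B_a(k)}{R\|B_a\|_1},\qquad \nu(e_a)=1\quad(a\ge2).$$
Let $s_1$ be the sum of these masses and $s_2$ the sum of their squares. Both lie in $[R-2,R]$. The remaining mass is $\nu(e_1)=(s_2-s_1^2)/(2s_1)<0$. Then
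$$\sum_e\nu(e)=\|\nu\|=\frac{s_2+s_1^2}{2s_1}\in\mathbb Q\cap[3,R]. \tag{7}$$

Say that $e\in E$ has *type* $i$ if $e\in\theta_i+\frac12\mathbb Z$. Points of one type differ by multiples of $Q$, and a guard is the only point of its type. We use two further facts.

- **Independence.** If two signed sums, each of at most four points of $E$, are congruent modulo $\frac12\mathbb Z$, then every type has the same net multiplicity in both. Indeed, $0<|\sum n_i\theta_i|<\frac12$ for integers with $0<\sum|n_i|\le8$.
- **Packing.** We have $\operatorname{diam}E\le\Delta:=(2D+1)Q$. A separated set has at most $4\Delta+1\le KR$ points within $2\Delta$ of any given point.

**Lemma 6.** *Let $\mu$ be a real discrete measure such that $S=\operatorname{supp}\mu$ and $\Sigma=\operatorname{supp}(\nu*\mu)$ are both separated. Then for every real $x_0$, the sequence $y(t)=\mu(x_0+tQ)$ obeys all the rules.*

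**Proof:** Call guard $a$ *shared at* $x\in S$ if $x+e_a-b\in S$ for some $b\in E\setminus\{e_a\}$.

*Step 1: fewer than $R/2$ guards are shared at any $x\in S$.* Suppose the set $I$ of shared guards has $|I|\ge R/2$. For $a\in I$ choose $b_a\in E\setminus\{e_a\}$ with $x_a=x+e_a-b_a\in S$. For $(a,a')\in I^2$ put $p=x_a+e_{a'}$. Call the pair *irregular* if one of the following holds:

1. $a=a'$ or $b_a=e_{a'}$;
2. $p\in\Sigma$;
3. $p-e\in S$ for some $e\in E\setminus\{e_a,e_{a'}\}$.

Case 1 covers at most $2R$ pairs. Outside case 1, the types with positive multiplicity in $e_a+e_{a'}-b_a$, and in $e_a+e_{a'}-b_a-e$, are exactly $a$ and $a'$. By independence, the point $p$ in case 2, or $p-e$ in case 3, determines $\{a,a'\}$. These points lie within $2\Delta$ of $x+e_1$ and of $x$ respectively. By packing, there are at most $2R+4KR\le5KR$ irregular pairs.

For a regular pair,
$$0=(\nu*\mu)(p)=\nu(e_{a'})\,\mu(x_a)+\nu(e_a)\,\mu(x+e_{a'}-b_a), \tag{8}$$
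and so $x+e_{a'}-b_a\in S$.

Discard each $a$ that is the first entry of more than $R/4$ irregular pairs. At most $20K$ indices are discarded, so at least $R/4$ remain. Each remaining $a$ yields at least $R/4$ points $x+e_{a'}-b_a$ of $S$, all within $\Delta$ of $x$. By independence, such a point determines $a'$, and hence $b_a$. By packing, $b_a$ takes at most $4K$ values on the remaining indices.

Thus at least $R/(32K)$ indices have the same $b_a$ and the same sign of $\mu(x_a)/\nu(e_a)$. No pair of them is regular, since (8) would read
$$\mu(x_a)/\nu(e_a)+\mu(x_{a'})/\nu(e_{a'})=0.$$
So $R^2/(32K)^2\le5KR$, contrary to the choice of $R$.

*Step 2: at most $2K$ points of $S$ lie within $\Delta$ of any $x$.* By Step 1, each such point $x'$ has more than $R/2$ unshared guards. Each gives a point $x'+e_a$ with only one representation in $S+E$. These points are distinct, belong to $\Sigma$, and lie within $2\Delta$ of $x+e_1$. Packing gives the bound.

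*Step 3: every rule holds at every $x\in S$.* Say that $x'\in S\setminus(x+Q\mathbb Z)$ *disturbs* slot $a$ if $x'-x=e-e'$ for some $e\in\{e_a,f_a\}$ and $e'\in E$. Here $e$ and $e'$ have different types, so $x'$ determines $a$. By Step 2, at most $2K$ slots are disturbed.

Every rule therefore occupies an undisturbed slot $a$. For that slot,
$$(\nu*\mu)(x+e_a)=\nu(e_a)\mu(x)\ne0,\qquad (\nu*\mu)(x+f_a)=\frac{\sum_kB_a(k)\mu(x+kQ)}{R\|B_a\|_1}.$$
Since $0<f_a-e_a<1$ and $\Sigma$ is separated, the second quantity is zero. $\Box$

**Proof of Theorem 4:** Take $\Lambda=10^{-2R-1}\mathbb Z$. Fix an integer $H\ge4$ so large that $4\epsilon<10^{-2R-1}$ and $2\epsilon(|E|+1)<1$. Use the pulse ensemble (4) with $C=3/(4H)$. By (7) its data are rational, and only the masses of $\nu$ depend on the instance.

(a) Apply Lemma 2(a) with $\omega=1/(4000R)$. Since $\|\nu\|\le R$, we may take $1-\beta^2=(4000R^2)^{-2}$.

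(b) Suppose the ensemble is not stable. By Lemma 1 there is a null combination. It has the form $g*\sigma=0$ with $\sigma=\nu*\mu+\mu'$. Here $\mu$ and $\mu'$ have separated supports and bounded masses, and are not both zero.

The measure $\sigma$ has at most $|E|+1$ atoms in any interval shorter than $1$. If $\sigma\ne0$, the choice of $\epsilon$ therefore gives an atom $p$ with no other atom in $(p,p+2\epsilon]$. Then $g*\sigma$ is nonzero just left of $p+\epsilon$, which is impossible.

So $\nu*\mu=-\mu'$ and $\mu\ne0$. Lemma 6 yields a nonzero bounded sequence obeying all the rules. By Lemma 5(a), the instance has a solution.

(c) We first check that Lemma 2(b) applies to every $S\subset Q\mathbb Z$ that is bounded below. The groups of $Y=S+E$ are its nonempty intersections with the pairs $\{e_a+tQ,f_a+tQ\}$, and they are more than $2$ apart.

Let $x\notin S$ and suppose $x+e_a\in Y$. Then $x\equiv e-e_a\pmod Q$ for some $e\in E\setminus\{e_a\}$, and by independence $x$ determines $a$. So at most one guard contributes to $Z(x)$, and it contributes at most $1$. The other points of $E$ have total absolute mass $1$. Hence $Z(x)\le2\le\frac23\|\nu\|$.

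Now take $y$ from Lemma 5(b), and put $\mu=\sum_ty(t)\delta_{tQ}$ and $S=\operatorname{supp}\mu$. The measure $\nu*\mu$ is supported in $Y$. If a group contains its guard $e_a+tQ$, then $y(t)\ne0$, and the rule $B_a$ gives $(\nu*\mu)(f_a+tQ)=0$. So $\nu*\mu$ is supported on the first points of the groups, which are the positions where neuron 2 fires.

Up to the common shift, the identity
$$\sum_{x\in S}\mu(x)\,(g*\nu)(\cdot-x)-\sum_p(\nu*\mu)(p)\,g_p=0$$
is therefore a null combination of spikes that the encoder produces. The coefficient of a spike at time $t$ is $O(2^{-t/(LQ)})$, and the $N$th spike has $t_N\ge N/2-O(1)$. So the terms after the $N$th have a sum of squared norm $O(2^{-N/(LQ)})$.

Apply Lemma 3 to the first spike with a nonzero coefficient, with $\rho=2^{1/(LQ)}$. Any positive rational $\eta_0$ with $\eta_0^2<(1-\beta^2)(\rho-1)$ completes the proof. $\Box$

**Corollary 2 (No Computable Window).** *For every computable $W:\mathbb N\to\mathbb N$, some stable ensemble from Theorem 4, with a description of $n$ bits, has $\mathcal E(W(n))>\eta_0$. Likewise, some such ensemble has $\sup_N\kappa_N>W(n)$. Both violations occur on trains produced by click inputs of finite duration.*

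**Proof:** Suppose one of the two bounds held on all such trains for all the stable ensembles. Given an instance, build its kernels and run two searches in parallel.

The first looks for a length $k$ at which no sequence $i_1,\dots,i_k$ satisfies the prefix condition. By König's lemma, it halts exactly when there is no solution.

The second runs through the finite sets $S\subset Q\mathbb Z$. Lemma 2(b) gives the train of each explicitly, and its Gram matrix is rational. A violation of the bound can thus be tested exactly. If there is no solution, the ensemble is stable and no violation exists. If there is a solution, the train of Theorem 4(c) has an initial segment that violates the bound. That segment also begins the train of a long enough finite part of $S$.

Exactly one search halts, which decides the instance and contradicts [9]. $\Box$

## VII. CONCLUSION

For one neuron, refractoriness alone improves the exponential bound of [1] to a polynomial one and makes windowing converge. For two neurons, exponential growth occurs in the actual code, and Assumption 2 cannot be weakened to Assumption 1 in the Windowing Theorem. No decidable condition on rational piecewise linear kernels is equivalent to uniform validity of Assumption 2. A guarantee must instead use sufficient conditions or a restricted family of kernels, as in Corollary 1.

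These results have limits. The kernels of Theorem 4 are artificial and its constants are very large. The lower bounds concern the Gram matrix and the operator-norm error of a windowed update, and they do not constrain other decoders. The single-neuron lower bounds range over admissible trains, and we do not claim that inputs produce those trains.

## APPENDIX A: PROOF OF LEMMA 1

Throughout the appendices, $\chi$ is a smooth function with $0\le\chi\le1$, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Let $f=\sum c_i\phi_i$, $\ell\ge\max(1,\tau)$ and $\chi_k(t)=\chi(t/\ell-k)$. Bounded overlap gives
$$\Big|\sum_ic_i\chi_k(t_i)\phi_i(t)-\chi_k(t)f(t)\Big|\lesssim\frac1\ell\max_{|t_i-k\ell|\le3\ell}|c_i|. \tag{9}$$

Assumption 2 is equivalent to $\|f\|\ge\sqrt{1-\beta^2}\max|c_i|$ for all $c$. So (a) implies (b).

For a null combination, (9) shows that $\sum c_i\chi_0(t_i)\phi_i$ has norm $O(\ell^{-1/2})$. Its largest coefficient stays away from zero as $\ell\to\infty$. So (b) implies (c).

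Assume (c). There is $\gamma>0$ such that, on all finite admissible trains,
$$\sup_x\|f\|_{L^2[x,x+1]}\ge\gamma\max|c_i|. \tag{10}$$
Otherwise take examples whose left side tends to zero, normalized so that the largest coefficient is $1$ and belongs to a spike at time $0$. Along a subsequence, the spike times and coefficients of each neuron converge locally. The limit train is admissible and carries a null combination.

Put $m_k=\max_{|t_i-k\ell|\le\ell}|c_i|$. Apply (10) to the coefficients $c_i\chi_k(t_i)$ and use (9):
$$\gamma m_k\le\|f\|_{L^2[(k-2)\ell,(k+2)\ell]}+O(1/\ell)\,(m_{k-2}+m_k+m_{k+2}).$$
Take Euclidean norms over $k$, and fix $\ell$ large enough to absorb the last term. Then $\|c\|^2\lesssim\sum m_k^2\lesssim\|f\|^2$, which is (a).

Finally, positive definite matrices with bounded bandwidth and spectrum in a fixed compact subset of $(0,\infty)$ satisfy $|(P^{-1})_{ik}|\lesssim q^{|i-k|}$ for a fixed $q<1$ [12]. For the Gram matrix of the first $n$ spikes,
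$$\phi_n^\perp=\sum_i\frac{(P^{-1})_{in}}{(P^{-1})_{nn}}\phi_i,\qquad (P^{-1})_{nn}\ge1.$$
Truncating this sum to the window and using (2) gives $\mathcal E(w)\lesssim q^w$. $\Box$

## APPENDIX B: PROOF OF THE SINGLE NEURON CONDITION NUMBER THEOREM

After reversing time, a combination of spikes is $\Phi*\mu$, where $\mu=\sum c_i\delta_{s_i}$ has separated support. Write $\hat f(z)=\int f(s)e^{2\pi isz}ds$. The function $F=\hat\Phi$ is entire and not identically zero. The Montgomery–Vaughan inequality [13] states that, for finitely many separated points and every interval $I$,
$$(|I|-1)\|c\|^2\le\int_I|\hat\mu|^2\le(|I|+1)\|c\|^2. \tag{11}$$

*Step 1: a solution of (3) gives $\lambda_N\lesssim N^{-2k}$.* Given $\ell\ge\tau$, translate the solution so that the sum of $c_i^2$ over $[-\ell,\ell]$ is at least half its supremum over intervals of that length. In $\sum c_i\chi(s_i/\ell)\Phi(s-s_i)$, expand $\chi(s_i/\ell)$ about $s$. The terms of degree below $k$ vanish by (3). The remainder has squared norm
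$$\lesssim\ell^{-2k}\sum_{|s_i|\le3\ell}c_i^2\le6\,\ell^{-2k}\sum_i c_i^2\chi(s_i/\ell)^2.$$
At most $4\ell+1$ spikes are used, so take $\ell=(N-1)/4$.

*Step 2: a local estimate.* Let $d(\xi)$ be the distance from $\xi$ to the real zeros of $F$, capped at $1$. Let $I$ be a compact interval, and let $h$ be continuous with $d^k|h|\lesssim|F|$ on $I$. If $\mu$ has at most $N$ atoms, then $|\hat\mu|^2\le N\|c\|^2$. For $0<\eta<1$, the part of $I$ where $d<\eta/N$ has length $O(\eta/N)$. Splitting the integral there gives
$$\int_I|h\hat\mu|^2\lesssim\eta\|c\|^2+(N/\eta)^{2k}\|\Phi*\mu\|^2, \tag{12}$$
with a constant independent of $\eta$.

Take $h=1$ and $|I|>1$. Let $k$ be the largest multiplicity of a zero in $I$, or $0$ if there is none. For small $\eta$, (11) and (12) give $\lambda_N\gtrsim N^{-2k}$. By Step 1, $r\le k<\infty$.

*Step 3: $\lambda_N\gtrsim N^{-2r}$.* By the definition of $r$, the vector kernel $(s^l\Phi)_{0\le l\le r}$ has no null combination. Lemma 1 and Plancherel's theorem give
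$$\|c\|^2\lesssim\sum_{l\le r}\int_{\mathbb R}|F^{(l)}\hat\mu|^2.$$
Since $F^{(l)}$ and $F^{(l+1)}$ are in $L^2$, the series $\sum_n\sup_{[n,n+1]}|F^{(l)}|^2$ converges. By (11), the integrals outside a large fixed interval $I$ can be absorbed into the left side. On $I$ we have $d^r|F^{(l)}|\lesssim|F|$, because $F^{(l)}/F$ has poles of order at most $l$. Now (12), with $k=r$ and $\eta$ small, gives the bound.

*Step 4: $r<\tau$.* Assume $r\ge1$. By Step 2, every compact interval longer than $1$ contains a zero of multiplicity at least $r$. Consecutive such zeros are thus at most $1$ apart. Apply Jensen's formula on a circle of integer radius $n$ about one of them. The mean of $\log|F|$ is at least
$$r\log n+2r\sum_{k=1}^n\log(n/k)-O(1)=2rn-O(1).$$
Cauchy–Schwarz gives $|F(\xi+iy)|\le e^{2\pi\tau\max(-y,0)}(4\pi|y|)^{-1/2}$. So the same mean is at most $2\tau n-\frac12\log n+O(1)$. Hence $r<\tau$.

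*Step 5: every value occurs.* For an integer $0\le k<\tau$, let $\Phi$ be the normalized convolution of $(\delta_0-\delta_1)^{*k}$ with a pulse supported in $[0,a]$, where $0<a<\min(1,\tau-k)$. Then $F$ vanishes to order at least $k$ at every integer. By Poisson summation, $\mu=\sum_n\delta_n$ satisfies (3). Step 4 gives $k\le r<k+a$, so $r=k$. $\Box$

## APPENDIX C: PROOF OF THE SINGLE NEURON WINDOWING THEOREM

The last unit of time in the support of $\phi_n$ meets no earlier spike, apart from an endpoint. It carries a fixed positive part of the norm. This gives Assumption 1.

Keep the notation of Appendix B, and write $\|\mu\|_\Phi=\|\Phi*\mu\|$. We use the classical minimum-phase factorization. By Akhiezer's theorem [14, Theorem 7.5.1] and the Paley–Wiener theorem, there is $\Psi\in L^2[0,\tau]$ whose transform $G$ has no zeros in the upper half-plane and satisfies $|G|=|F|$ on $\mathbb R$. It has the product representation [15, Lecture 17]
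$$G(z)=cz^pe^{i\alpha z}\lim_{n\to\infty}\prod_{|z_j|<n}(1-z/z_j),\qquad 0\le\alpha\le2\pi\tau.$$
Since $\operatorname{Im}z_j\le0$, it follows that
$$|G(x+iy')|\le e^{2\pi\tau y}|G(x+iy)|\qquad(0\le y'\le y). \tag{13}$$

Let $\sigma$ have finite separated support in $[0,\infty)$. Then $\Psi*\sigma$ is also supported in $[0,\infty)$, and Plancherel's theorem gives
$$\|(G\hat\sigma)(\cdot+iy)\|\le\|\sigma\|_\Phi,\qquad \|e^{-2\pi ys}\sigma\|_\Phi\le e^{2\pi\tau y}\|\sigma\|_\Phi. \tag{14}$$
The second inequality follows from the first and (13).

**Claim.** *There is $k\ge1$, depending only on $\Phi$, such that for $0<y\le1$ and real $u$,*
$$\|e^{2\pi is(u+i)y}\sigma\|_\Phi\lesssim(1+|u|)^k\|\sigma\|_\Phi.$$

**Proof:** Let $k\ge1$ bound the multiplicities of the zeros of $G$ in $[0,2]$. Then $|G(x+iy)|\gtrsim y^k$ for $x\in[0,2]$. Let $c^y$ be the masses of $e^{-2\pi ys}\sigma$. By (11) and (14),
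$$y^k\|c^y\|\lesssim\|\sigma\|_\Phi. \tag{15}$$

Put $\zeta_0=-u$ and $\zeta_j=ij/k$ for $1\le j\le k$. Take the Taylor polynomial of degree $k-1$ of $\zeta\mapsto G(x+y\zeta)$ at $0$. Express its value at $\zeta_0$ by Lagrange interpolation at $\zeta_1,\dots,\zeta_k$. With the integral form of the remainder and (13), this gives
$$|G(x-uy)|\lesssim(1+|u|)^k\Big[|G(x+iy)|+y^k\sum_{j=0}^k\int_0^1|G^{(k)}(x+\theta y\zeta_j)|\,d\theta\Big].$$
Multiply by $|\hat\sigma(x+iy)|$ and take $L^2$ norms in $x$. The left side becomes the norm in the claim. The first term on the right is controlled by (14).

Each $G^{(k)}(\cdot+\theta y\zeta_j)$ is the transform of a function on $[0,\tau]$ with uniformly bounded $L^2$ norm. By bounded overlap, its product with $\hat\sigma(\cdot+iy)$ has norm $\lesssim\|c^y\|$. Minkowski's inequality and (15) finish the proof. $\Box$

Now let $\mu$ be the coefficient measure of $\phi_n^\perp$, with $s$ measured backward from $t_n$. Thus $\mu(0)=1$ and $\|\mu\|_\Phi\le1$. For $w\ge2$, put $y=2/w$ and $\sigma=(1-e^{-4\pi ys})\mu$. The damped measure $e^{-4\pi ys}\mu$ still has mass $1$ at $0$. By (2) and (14),
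$$\|\sigma\|_\Phi^2=\|e^{-4\pi ys}\mu\|_\Phi^2-\|\mu\|_\Phi^2\le e^{8\pi\tau y}-1\lesssim y.$$

Define $\varphi(v)$ for $v>0$ by
$$\frac{1-\chi(v)}{1-e^{-4\pi v}}=1+e^{-2\pi v}\varphi(v),$$
and put $\varphi(v)=-e^{2\pi v}$ for $v\le0$. This is a Schwartz function, so $\varphi(v)=\int a(u)e^{2\pi iuv}du$ with $a$ rapidly decreasing. Hence
$$(1-\chi(ys))\mu=\sigma+\int a(u)\,e^{2\pi is(u+i)y}\sigma\,du.$$
By the claim, this measure has norm $\lesssim\|\sigma\|_\Phi\lesssim w^{-1/2}$. The measure $\chi(ys)\mu$ has mass $1$ at $0$ and is supported in $[0,w]$, so it uses at most the preceding $w$ spikes. By (2), $\mathcal E(w)\lesssim w^{-1/2}$.

For the sine kernel at consecutive integer times, $P$ is tridiagonal with entries $1$ and $-\frac12$. Its determinant of order $n$ is $(n+1)2^{-n}$. So $\|\phi_{n,w}^\perp\|^2=\frac12+\frac1{2w+2}$ for $n>w$, while $\|\phi_n^\perp\|^2\to\frac12$. Identity (2) gives the lower bound. $\Box$
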